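# Pixels and Photons: Minimax Rates for Recovering Edges and Surfaces with Finitely Many Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A photon-limited imaging system reports only the totals collected by finitely many detectors. This paper asks how well two smooth surfaces separated by an edge can be recovered from $M$ detectors and about $n$ photons, when the detector responses may be designed freely in advance. The edge is a Hölder-$\alpha$ graph that stays away from the top and bottom of the image and has contrast bounded below. The surfaces are Hölder-$\beta$, and $\alpha,\beta\in(1,2]$ are known. For $\alpha\le\beta$, the best worst-case mean square error has exact order
$$n^{-\frac{\alpha}{\alpha+1}}+(n\sqrt M)^{-\frac{\alpha}{2\alpha+1}}+(nM)^{-\frac{\alpha}{2\alpha+2}}+M^{-\alpha}.$$
In this case every system needs more detectors than photons to match the accuracy of unbinned data. For $\alpha>\beta$ a further regime appears, and the rate is determined within a factor $(\log 2nM)^{1/8}$. Square pixels are optimal up to constants when $n\le M^\alpha$. At polynomially higher light levels, a system that folds many small pixels onto each detector is polynomially better. All upper bounds are attained by explicit platelet estimates with subpixel edges.

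**Keywords:** platelets, Poisson data, binning, detector design, minimax estimation

## 1 Photon Counting with Finitely Many Detectors

In nuclear medicine and fluorescence microscopy, image quality is limited by the number of photons and by the precision with which they are recorded. Willett and Nowak [1] introduced platelets, which are planar patches on dyadic squares and wedges, to reconstruct such images. They closed by suggesting that hardware should avoid binning and leave the choice of resolution to the estimator.

A real system has a fixed number of outputs, which raises a different question. *Given $M$ detectors and $n$ photons, what should each detector measure, and how small can the error be?* The detectors need not be squares. They may be long and thin, overlap, collect tomographic projections, or pool light from distant parts of the image.

### 1.1 Statistical Methods for Edges and Surfaces

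Korostelev and Tsybakov [2] developed the minimax theory of edge estimation, and Donoho [3] showed that wedgelets nearly attain it. For Poisson data, Kolaczyk and Nowak [4] and Willett and Nowak [5] proved near-minimax bounds for multiscale penalized likelihood estimators. None of these works optimizes the measurement under a limit on the number of detectors.

The digital wedgelets of [1] follow pixel boundaries. On an $N\times N$ array this leaves a squared error of order $1/N$, however many photons are collected. The same floor is known for point samples on a grid [2].

### 1.2 Subpixel and Coded Measurement Methods

A pixel integrates light, so its count carries information about where an edge crosses it. This is the basis of subcell resolution [6] and volume-of-fluid reconstruction [7]. Cohen, Dolbeault, Mula and Somacal [8, 9] obtain second and higher order recovery of two-level images from cell averages. Their work is the closest predecessor of Section 4, but it does not give minimax rates under photon noise.

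Poisson compressed sensing [10, 11] allows general nonnegative detector responses. It treats sparse vectors and sensing matrices with restricted isometry properties. Estimation under communication constraints [12, 13] optimizes over quantizers, but concerns regular parametric families and smoothness balls. Edges behave differently, because they are thin and their orientation is unknown.

### 1.3 Contribution

For the image class of Section 2, this paper proves three results.

1. A lower bound that holds for every system of $M$ detectors fixed before the measurement.
2. The exact minimax rate for square pixels, which lies below the $1/N$ floor of digital platelets whenever that floor dominates.
3. A design that matches the lower bound up to constants when $\alpha\le\beta$, and up to $(\log 2nM)^{1/8}$ otherwise.

The proofs use several known ideas. These are Assouad's method [14], Fourier averaging over orientations as in discrepancy theory [15], the counting of quantizer outputs in [12], the Hobby–Rice parametrization [16], and Lewis's change of basis [17]. Folding an image onto a smaller sensor appears in [18], and the coarse-to-fine decoding used here follows the principle of temporal phase unwrapping [19].

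Section 2 defines the images and detectors, and Section 3 gives the lower bound. Sections 4 and 5 treat square and folded pixels. Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Image and Detector Models

Fix $\alpha,\beta\in(1,2]$, $C_\alpha,C_\beta>0$ and $0<\Delta<B$, and put $\nu=\min(\alpha,\beta)$. Let $\mathcal F$ be the class of images on $[0,1]^2$ of the form
$$f(x,y)=f_1(x,y)\,I_{\{y\ge H(x)\}}+f_2(x,y)\,I_{\{y<H(x)\}}$$
that satisfy the following conditions.

- The edge obeys $1/4\le H\le3/4$ and $|H'(x)-H'(x')|\le C_\alpha|x-x'|^{\alpha-1}$.
- Each surface $f_j:[0,1]^2\to[0,B]$ is continuously differentiable, with $|f_j(z')-f_j(z)-\nabla f_j(z)\cdot(z'-z)|\le C_\beta|z'-z|^\beta$.
- The contrast $|f_1-f_2|$ is at least $\Delta$ on the graph of $H$.

This is the class of [1, Theorem 1] with intensity, margin and contrast bounds of the kind used in [2]. The conditions imply that $|H'|\le C_\alpha+1/2$ and that the gradients of the surfaces are uniformly bounded.

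A *camera* with $M$ detectors is a list $p=(p_1,\dots,p_M)$ of nonnegative measurable functions on $[0,1]^2$ with $\sum_ip_i\le1$. The value $p_i(z)$ is the probability that a photon emitted at $z$ reaches detector $i$. The data are independent counts
$$X_i\sim\text{Poisson}\Big(n\int p_if\Big),\qquad i=1,\dots,M,$$
where $n\ge1$ is the exposure. This is the continuous form of the transition probability model in [1], and it includes binning, blurring and emission tomography. Define
$$R(n,p)=\inf_{\widehat f}\sup_{f\in\mathcal F}E\|\widehat f-f\|_2^2,\qquad R^*(n,M)=\inf_pR(n,p).$$
Both the camera and the estimator may depend on $n$, $M$ and the constants of $\mathcal F$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\mathcal F$. A *dyadic number* is an integer power of two.

## 3 Limits Common to All Cameras

Put $D=2\alpha\beta+\alpha+\beta+1$ and
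$$\rho=\max\Big\{n^{-\frac{\nu}{\nu+1}},\ (n\sqrt M)^{-\frac{\alpha}{2\alpha+1}},\ (nM)^{-\frac{\alpha}{2\alpha+2}},\ M^{-\nu}\Big\},\qquad \sigma=(n^\beta M^{\beta+1})^{-\alpha/D}.$$
The following bound is proved in Appendix A.

**Theorem 1** *For every $n\ge1$ and every camera $p$ with $M$ detectors,*
$$R(n,p)\gtrsim\rho+\frac{\sigma}{(\log 2nM)^{1/8}}.$$

The first term of $\rho$ is the rate for unbinned photons, and the last reflects that only $M$ numbers are measured. The second arises because a thin detector helps only when it is aligned with the edge. On average over orientations, no shape is more sensitive than a square of the same area, up to a constant. The third takes over when the details of the edge are shorter than the side of that square.

The term $\sigma$ has a different origin. A detector that pools many small regions also pools small ripples in the surfaces, and these can imitate a displacement of the edge. This affects the rate only when the surfaces are rougher than the edge. Indeed, if $\alpha\le\beta$, then
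$$\sigma^{D/\alpha}=(nM)^{-\beta}M^{-1}\le\rho^{(2\alpha\beta+2\beta+1)/\alpha}\le\rho^{D/\alpha},\tag{1}$$
so $\sigma\le\rho$.

## 4 Subpixel Platelets on Square Pixels

Let $p^{(N)}$ be the $N\times N$ array of square pixels, with $N$ a power of two. The estimator locates the edge coarsely, fits the surfaces, and then fits the edge below the pixel scale. If a step is undefined, for instance because a window leaves the image, its output is set to zero.

### 4.1 Locating the Edge

Let $s=2\lceil C_\alpha+1/2\rceil+2$. Consider a column $I\times[0,1]$ of dyadic width $w$, divided into square cells. Row $i$ is the cell $I\times[iw,(i+1)w)$. By the slope bound, we may fix an integer $i_0$ such that the edge meets only rows $i_0+1,\dots,i_0+s-1$.

Call an index $\hat\imath$ *accurate* if $|\hat\imath-i_0|<s$. In that case rows $i\le\hat\imath-s$ lie below the edge, and rows $i\ge\hat\imath+2s$ lie above it.

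The *normalized count* of a cell is its count divided by $n$ times its area. With $Y_i$ denoting the normalized count of row $i$, the *locator* at scale $w$ returns an index $\hat\imath$ that maximizes $|Y_{i+s}-Y_i|$.

### 4.2 Fitting the Surfaces

Let $w$ be the smallest dyadic number at least $\max(2/N,\,n^{-1/(2\beta+2)})$, and run the locator in every column at this scale. In each cell, fit a plane by least squares to the normalized counts of its four quarters, placed at their centers.

On row $i$, let $\widehat f_1$ be the plane from row $\max(i,\hat\imath+2s)$, and let $\widehat f_2$ be the plane from row $\min(i,\hat\imath-s)$. Replace a plane by zero on any cell where its absolute value exceeds $2B$ somewhere. Given an edge estimate $\widehat H$, put
$$\widehat f=\widehat f_1I_{\{y\ge\widehat H(x)\}}+\widehat f_2I_{\{y<\widehat H(x)\}}.\tag{2}$$
When $\widehat H$ is linear on dyadic intervals, this is a platelet image whose wedges may cut through pixels.

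**Lemma 1** *For every $f\in\mathcal F$ and every edge estimate $\widehat H$,*
$$E\|\widehat f-f\|_2^2\lesssim n^{-\frac{\beta}{\beta+1}}+N^{-2\beta}+E\int_0^1\min(1,|\widehat H-H|).$$

### 4.3 Fitting the Edge

Merge pixels until their side $h$ is the smallest dyadic number at least $\max(1/N,\,n^{-\alpha/(\alpha+1)})$. Let $\ell$ be the smallest dyadic number at least $\max(2h,\,(h/n)^{1/(2\alpha+1)})$. Put $A=\ell^\alpha$ and $\eta=A/\sqrt{h\ell}$.

Run the locator at scale $\ell$. In each column, let the window $Q$ consist of rows $\hat\imath-s,\dots,\hat\imath+2s$. A *candidate* $\theta=(L,u,v)$ is the function on $Q$ that equals $u$ above the line $L$ and $v$ below it. The levels lie in $\eta\mathbb Z\cap[0,B]$. The line meets the two sides of the column at heights in $A\mathbb Z$ and avoids the first and last rows of $Q$.

Write $\bar\theta$ for $\theta$ averaged over each pixel of side $h$. Let $Y$ be the image of normalized pixel counts. Choose a candidate that minimizes $\|Y-\bar\theta\|_{L_2(Q)}$, and let $\widehat H$ be its line. Lemma 1 and the next theorem are proved in Appendix B.

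**Theorem 2** *For every $n\ge1$ and every power of two $N$,*
$$R(n,p^{(N)})\asymp n^{-\frac{\nu}{\nu+1}}+(nN)^{-\frac{\alpha}{2\alpha+1}}+N^{-\alpha},$$
*and the estimator (2) attains this rate.*

For example, take $\alpha=\beta=2$ and about one photon per pixel, so that $N^2=n$. The rate is then $n^{-3/5}$. An estimate that is planar on each pixel has error at least of order $n^{-1/2}$ for a horizontal edge through pixel centers. Unbinned data would give $n^{-2/3}$.

## 5 Folded Cameras

At high light levels the term $N^{-\alpha}$ dominates Theorem 2, because the edge can oscillate unseen inside a pixel. Smaller pixels are needed, but few of them meet the edge. This suggests letting many small pixels share a detector.

### 5.1 Construction

Let $P_*$ be a large power of two and $C_*$ a large constant, both fixed in Appendix C. Let $\ell$ be the smallest dyadic number with $\ell^\alpha\ge C_*\max(\rho,\sigma)$. If $\ell>M^{-1/2}$, use the largest square array with at most $M$ pixels.

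Otherwise, let $P$ be the largest dyadic number at most $M\ell/8$. Let $h$ be the largest dyadic number at most $\min(\ell,(P\ell^\alpha)^{1/\beta})$. For $j=0,\dots,J$, where $2^Jh=1/P_*$, put
$$h_j=2^jh,\qquad \ell_j=\max(\ell,h_j),\qquad P_j=\max(P_*,2^{-j}P),\qquad \pi_j=2^{-j-2}.$$
The columns of level $j$ lie over the intervals $I=[k\ell_j,k\ell_j+h_j)$, for $0\le k<1/\ell_j$.

Fix a smooth function $0\le\chi\le1$ that is supported in $[1/16,15/16]$ and equals one on $[1/8,7/8]$. For each column of level $j$ and each residue $i$ modulo $P_j$, the camera has a detector with response
$$\pi_j\,\chi(y)\,I_{\{x\in I\}}\,I_{\{\lfloor y/h_j\rfloor\equiv i\ (\mathrm{mod}\ P_j)\}}.\tag{3}$$
These responses sum to at most $1/2$. The other half of the light goes to the largest square array with at most $M/2$ pixels, which supplies $\widehat f_1$ and $\widehat f_2$.

When $h<\ell$, the finest columns leave gaps between them. The gaps limit how much surface detail is pooled in each detector.

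### 5.2 Reconstruction

Let $Y_i$ be the count of detector (3) divided by $n\pi_jh_j^2$, extended periodically in $i$. In each column, find a residue that maximizes $|Y_{i+s}-Y_i|$. At level $J$, take its representative in $\{0,\dots,P_*-1\}$. At each finer level, take the representative nearest to twice the index found in the enclosing column.

At level $0$, put $a=\hat\imath-s$ and $b=\hat\imath+2s$. Remove the linear background and estimate the mean height of the edge in the column by
$$Z_i=Y_i-Y_a-(i-a)(Y_a-Y_{a-1}),\qquad \widetilde H=h\Big(b-\sum_{i=a}^{b-1}\frac{Z_i}{Z_b}\Big).\tag{4}$$
Each dyadic interval of length $2\ell$ contains two columns of level $0$. On it, let $\widehat H$ be the line through their two estimates, placed at the column centers. The final estimate is (2).

### 5.3 The Trade-off between Detectors and Photons

The construction gives the following bound (proved in Appendix C).

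**Theorem 3** *For all $n\ge1$ and $M\ge1$, $R^*(n,M)\lesssim\rho+\sigma$. Consequently $R^*(n,M)\asymp\rho$ when $\alpha\le\beta$. For all $\alpha,\beta\in(1,2]$, the upper and lower bounds differ by at most a constant times $(\log 2nM)^{1/8}$.*

| Detectors | $R^*(n,M)$ | Attained by |
|---|---|---|
| $M\ge n^{2\alpha/(\alpha+1)}$ | $n^{-\alpha/(\alpha+1)}$ | square pixels |
| $n^{1/\alpha}\le M\le n^{2\alpha/(\alpha+1)}$ | $(n\sqrt M)^{-\alpha/(2\alpha+1)}$ | square pixels |
| $n^{1/(2\alpha+1)}\le M\le n^{1/\alpha}$ | $(nM)^{-\alpha/(2\alpha+2)}$ | camera of Section 5.1 |
| $M\le n^{1/(2\alpha+1)}$ | $M^{-\alpha}$ | camera of Section 5.1 |

Table 1: The four regimes for $\alpha\le\beta$.

When $\alpha\le\beta$, every camera needs on the order of $n^{2\alpha/(\alpha+1)}$ detectors to reach the unbinned rate. For $\alpha=2$ this is $n^{4/3}$, so almost all of them record no photon.

For all $\alpha$ and $\beta$, Theorems 1 and 2 show that no camera improves the rate of square pixels when $n\le M^\alpha$. If instead $n\ge M^{\alpha+\epsilon}$ for a fixed $\epsilon>0$, then $\rho+\sigma$ is smaller than the square pixel floor $M^{-\alpha/2}$ by a power of $M$.

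## 6 Conclusions and Further Work

For images with one smooth edge of definite contrast, the best error of any fixed $M$-detector system is now determined up to constants when $\alpha\le\beta$, and up to a small logarithmic factor otherwise. Square pixels cannot be improved in low light, provided the estimator lets edges cut through them. Folding pays once the photon count exceeds $M^\alpha$ by a power of $M$.

It is open whether the logarithm in Theorem 1 can be removed. The estimators use the smoothness constants, and the folded camera relies on the edge being a single graph. Adaptation to unknown smoothness, edges of vanishing contrast, closed contours, and cameras redesigned during the exposure are not covered.

## A Proof of Lower Bound Theorem

Put $a_i=\int p_i$, discard detectors with $a_i=0$, and extend each $p_i$ by zero to the plane. Define $(Kg)_i=a_i^{-1/2}\int p_ig$. The Cauchy–Schwarz inequality gives $|Kg|\le\|g\|_2$.

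Fix $0<b_0<b_2<b_1<B$ with $b_1-b_2>\Delta$. For images $f,f'\ge b_0$, the Kullback–Leibler divergence between their data is at most $n|K(f-f')|^2/b_0$. If this is at most one, Pinsker's inequality shows that the two laws have overlap at least $1/4$. Hence, for every estimator and every set $W$,
$$n|K(f-f')|^2\le b_0\ \Longrightarrow\ E_f\!\int_W(\widehat f-f)^2+E_{f'}\!\int_W(\widehat f-f')^2\ge\frac18\int_W(f-f')^2.\tag{5}$$

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. For an integer $m\ge1$, put $\ell=1/(m+1)$ and $A=c_0\ell^\alpha$, where the small constant $c_0$ is chosen last. For $y_0\in[3/8,1/2]$, $t\in[0,1/8]$ and $o\in[0,1]$, define the disjoint *lenses*
$$W_k=\{0\le y-y_0-tx<A\varphi(x/\ell-k-o)\},\qquad k=0,\dots,m-1.$$
Let $f_0$ equal $b_1$ above the line $y=y_0+tx$ and $b_2$ below it, and let $g_k=(b_2-b_1)I_{W_k}$. For small $c_0$, all the images
$$f_\omega=f_0+\sum_k\omega_kg_k,\qquad\omega\in\{0,1\}^m,$$
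belong to $\mathcal F$. A *random lens* $W$, with perturbation $g$, is obtained by choosing $y_0,t,o,k$ independently and uniformly.

**Lemma 2** *For every $q\in L_2(\mathbb R^2)$, with Fourier transform $\hat q$,*
$$E\Big(\int_Wq\Big)^2\lesssim\ell A^2\int|\hat q(\xi)|^2\min(\ell,|\xi|^{-1})\,d\xi.$$

**Proof of Lemma 2** Let $\Phi$ be the Fourier transform of the indicator of $\{0\le y<A\varphi(x/\ell)\}$. Given $t$, the lens is a sheared copy of this set, translated by a vector whose density is at most $16$. By Plancherel's theorem, it suffices to show that
$$S(\xi)\equiv\int_0^{1/8}|\Phi(\xi_1+t\xi_2,\xi_2)|^2dt\lesssim\ell A^2\min(\ell,|\xi|^{-1}).$$
The first bound follows from $|\Phi|\le\ell A$.

For the second, note that $\Phi(\cdot,\xi_2)$ is the Fourier transform of $x\mapsto\int_0^{A\varphi(x/\ell)}e^{-i\xi_2y}dy$. This function has squared $L_2$ norm at most $\ell A^2$ and total variation $O(A)$. If $|\xi_1|\le|\xi_2|$, a change of variable and Plancherel's theorem give $S\le2\pi\ell A^2/|\xi_2|$. Otherwise $|\xi_1+t\xi_2|\ge|\xi|/2$, so $|\Phi|\lesssim A/|\xi|$. Multiplying by $|\Phi|\le\ell A$ finishes the proof. ■

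**Proof of Theorem 1** *Step 1: photon noise at the edge.* We have $|\hat p_i|\le a_i$ and $\|p_i\|_2^2\le a_i$. Splitting the integral at $|\xi|=a_i^{-1/2}$ gives $\int|\hat p_i|^2/|\xi|\lesssim a_i^{3/2}$. Since $\sum a_i\le1$, Lemma 2 yields
$$E|Kg|^2\lesssim\ell A^2\sum_i\min(\sqrt{a_i},\ell)\le\ell A^2\min(\sqrt M,M\ell).$$
Also $|Kg|^2\le\|g\|_2^2\lesssim\ell A$. Take
$$m=\Big\lceil\min\big\{n^{\frac1{\alpha+1}},(n\sqrt M)^{\frac1{2\alpha+1}},(nM)^{\frac1{2\alpha+2}}\big\}\Big\rceil.$$
Then $nE|Kg|^2\lesssim c_0$. For small $c_0$, Markov's inequality provides $(y_0,t,o)$ for which at least half of the lenses satisfy $n|Kg_k|^2\le b_0$.

Average the risk over $\omega$, and apply (5) on each such $W_k$ to the pairs that differ only in $\omega_k$. This gives $R(n,p)\gtrsim m\ell A\asymp m^{-\alpha}$.

*Step 2: photon noise in the surfaces.* Fix the edge. Add to both surfaces any subset of the $r^2$ bumps
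$$c_0r^{-\beta}\varphi(rx-k)\varphi(ry-k'),\qquad 0\le k,k'<r.$$
With $r=\lceil n^{1/(2\beta+2)}\rceil$, each bump has squared norm at most $c_0^2/n$. The same use of (5) gives $R(n,p)\gtrsim n^{-\beta/(\beta+1)}$.

The term $n^{-\nu/(\nu+1)}$ has used only $|Kg|\le\|g\|_2$, so it is also a lower bound for unbinned data.

*Step 3: the number of measurements.* Let $m\ge2M$. For $\theta$ in the unit sphere of $\mathbb R^{M+1}$, divide $[0,1]$ into consecutive intervals of lengths $\theta_i^2$, carrying the signs of the $\theta_i$. Let $u_k(\theta)$ be the mean of this sign function on $[k/m,(k+1)/m]$. The map $u$ is continuous and odd, takes values in $[-1,1]^m$, and always has at least $m/2$ coordinates equal to $\pm1$.

Take $m=2M$, levels $b_1,b_2$, and the edge $\frac12+c_0m^{-\alpha}\sum_ku_k(\theta)\varphi(mx-k)$. The $M$ expected counts are continuous in $\theta$. By the Borsuk–Ulam theorem, they agree at some pair $\pm\theta$. The two images have squared distance $\gtrsim M^{-\alpha}$, and (5) applies.

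Using $u(\theta)$ instead as coefficients for the bumps of Step 2, with $r=\lceil\sqrt{2M}\rceil$ and $m=r^2$, gives $M^{-\beta}$. We have now shown that $R(n,p)\gtrsim\rho$.

*Step 4: scales for the term $\sigma$.* Let $\Lambda=C_1\sqrt{\log2nM}$ with $C_1$ large, and take $m=\lceil(\Lambda n^\beta M^{\beta+1})^{1/D}\rceil$. Since $\alpha/D\le1/4$, it suffices to prove $R(n,p)\gtrsim\ell^\alpha$. We may assume that $M\ell\ge1$ and $nM\ell^{2\alpha+1}\ge1$, since otherwise $\ell^\alpha\le\rho$.

Let $h$ be the largest dyadic number at most $(nM\ell^{2\alpha+1})^{-1}$. Then $(2nM)^{-1}\le h\le1$ and
$$nM\ell^{2\alpha+1}h\le1,\qquad \Lambda M\ell^{\alpha+1}\le4h^\beta,\qquad A\le4h.\tag{6}$$

Take an orthonormal basis of $L_2(\mathbb R^2)$ of compactly supported $C^2$ wavelets at dyadic scales $w\le1$, with the scaling functions included at $w=1$. Let $\Pi$ be the orthogonal projection onto the scales $w\ge h$.

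We use the standard Jackson estimate [20]: projection onto the scaling functions of scale $w$ approximates any $v\in H^1(\mathbb R^2)$ within $O(w\|\nabla v\|_2)$ in $L_2$. By duality, any $q$ orthogonal to those scaling functions has $\int|\hat q|^2|\xi|^{-2}\lesssim w^2\|q\|_2^2$. The Cauchy–Schwarz inequality then gives $\int|\hat q|^2|\xi|^{-1}\lesssim w\|q\|_2^2$. By Lemma 2,
$$E\langle g,q\rangle^2\lesssim\ell A^2\min(w,\ell)\|q\|_2^2\tag{7}$$
for every $q$ in the closed span of the scales at most $w$. For $w=1$, this follows from the factor $\ell$ in Lemma 2 alone.

Apply (7) to the functions $(1-\Pi)p_i/\sqrt{a_i}$, which have norm at most one. With (6), this gives
$$nE|K(g-\Pi g)|^2\lesssim nM\ell A^2h\le c_0^2.\tag{8}$$
Thus photon noise hides the fine scales of a lens. The remaining steps hide its coarse scales behind random surfaces.

*Step 5: surfaces adapted to the camera.* Let $\psi_\lambda$ run over the $O(h^{-2})$ basis functions of scale $w_\lambda\ge h$ whose supports meet the unit square. Put $\tau_\lambda=c_1w_\lambda^{\beta+1/2}h^{1/2}$.

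Suppose $|t_\lambda|\le1$ for all $\lambda$. By bounded overlap, the scale-$w$ part of $\sum t_\lambda\tau_\lambda\psi_\lambda$ has supremum norm $O(c_1\sqrt{h/w})$. The $(\beta-1)$-Hölder seminorm of its gradient obeys the same bound. These bounds sum to $O(c_1)$. Fix $c_1$ so small that every such sum is at most $\Delta/4$ in absolute value, and that adding it to any $f_\omega$ gives an image in $\mathcal F$ bounded below by $b_0$.

The vectors $\tau_\lambda K\psi_\lambda$ span a space of dimension $M'\le M$, which we identify with $\mathbb R^{M'}$. Choose an invertible matrix $T$ that maximizes
$$\log|\det T|-\sum_\lambda|T\tau_\lambda K\psi_\lambda|.$$
A maximizer exists because the vectors span. This is Lewis's construction [17]. Put $v_\lambda=T\tau_\lambda K\psi_\lambda$ and $e_\lambda=v_\lambda/|v_\lambda|$, with $e_\lambda=0$ if $v_\lambda=0$. Differentiating along $(\mathrm{Id}+\epsilon U)T$ for arbitrary $U$, and then taking the trace, gives
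$$\sum_\lambda v_\lambda e_\lambda^{\mathsf T}=\mathrm{Id},\qquad\sum_\lambda|v_\lambda|=M'\le M.\tag{9}$$

For $G\in\mathbb R^{M'}$, define
$$u_G=\Lambda^{-1}\sum_\lambda(e_\lambda\cdot G)\,\tau_\lambda\psi_\lambda.$$
By (9), $TKu_G=G/\Lambda$. Therefore $Ku_z=K\Pi g$ for the vector
$$z=\Lambda TK\Pi g=\Lambda\sum_\lambda\langle g,\psi_\lambda\rangle\,v_\lambda/\tau_\lambda.\tag{10}$$
If $M'=0$, all these vectors and functions are taken to be zero.

*Step 6: most lenses have $|z|\le1$.* Call $\lambda$ *heavy* if $|v_\lambda|>C_2Mw_\lambda\max(w_\lambda,\ell)$, and *light* otherwise. By (6), the random lens meets a given support of scale $w$ with probability
$$O\big((w+\ell)(w+A)\big)=O\big(w\max(w,\ell)\big).$$
By (9), it therefore meets some heavy support with probability $O(1/C_2)$. Fix $C_2$ so that this probability is at most $1/6$.

The light indices of scale $w$ satisfy $\sum|v_\lambda|^2\lesssim M^2w\max(w,\ell)$. Applying (7) to each coordinate gives
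$$E\Big|\sum_{\lambda\ \text{light},\ w_\lambda=w}\langle g,\psi_\lambda\rangle v_\lambda\Big|^2\lesssim\ell A^2\min(w,\ell)\,M^2w\max(w,\ell)=(\ell AMw)^2.$$
So the light part of (10) has expected norm at most a constant times
$$\Lambda\ell AM\sum_{w\ge h}w^{1/2-\beta}h^{-1/2}\lesssim\Lambda\ell AMh^{-\beta}\lesssim c_0,$$
where the last step uses (6).

Combine this with (8) and Markov's inequality, and take $c_0$ small. There is then a choice of $(y_0,t,o)$ for which at least half of the lenses satisfy
$$|z_k|\le1,\qquad n|K(g_k-u_{z_k})|^2\le b_0.\tag{11}$$

*Step 7: averaging over the surfaces.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^{M'}$, and let $\mathcal E_r=\{G:\max_\lambda|e_\lambda\cdot G|\le r\}$. There are $O((nM)^2)$ indices, so $\mathcal E_{\Lambda-1}$ has Gaussian measure at least $0.9$ for large $C_1$.

For $G\in\mathcal E_\Lambda$, the image $f_\omega+u_G$ lies in $\mathcal F$. The maximum risk is therefore at least the risk of these images, averaged over $\omega$ and integrated against $\gamma$ on $\mathcal E_\Lambda$.

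Fix $k$ satisfying (11). Pair $(\omega,G)$, where $\omega_k=0$ and $G\in\mathcal E_{\Lambda-1}$, with $(\omega',G-z_k)$, where $\omega'$ has its $k$th entry changed to one. Then $G-z_k\in\mathcal E_\Lambda$. The two images differ by $g_k-u_{z_k}$, so (5) applies, and they differ by at least $\Delta/2$ on $W_k$.

Unit Gaussians whose means are at distance at most one have overlap greater than $0.6$. Hence
$$\int_{\mathcal E_{\Lambda-1}}\min\{\gamma(G),\gamma(G-z_k)\}\,dG\ge\tfrac12.$$
The averaged loss on $W_k$ is thus $\gtrsim\ell A$. Summing over these lenses gives $R(n,p)\gtrsim\ell^\alpha$. ■

## B Proof of Square Pixel Theorem

We use Bernstein's inequality for independent Poisson variables. If $Z=\sum c_i(X_i-EX_i)$ has variance at most $v$ and $|c_i|\le c_*$, then
$$\Pr(|Z|\ge t)\le2\exp\Big(-\frac{t^2}{2v+2c_*t/3}\Big).\tag{12}$$

Consider the locator at scale $w$. If $|i-i_0|\ge s$, then rows $i$ and $i+s$ lie on the same side of the edge, so $|EY_{i+s}-EY_i|=O(w)$. For $i=i_0$ this difference is at least $\Delta-O(w)$. When $w$ is below a fixed constant, the locator is therefore accurate whenever every normalized count is within $\Delta/8$ of its mean. By (12), it is accurate in all columns except with probability
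$$O(w^{-2}e^{-cnw^2}).\tag{13}$$
We may assume that the scales $w$ and $\ell$ below are smaller than any fixed constant. Otherwise the claimed bounds are trivial, because $|\widehat f|\le2B$.

**Proof of Lemma 1** The plane fit is linear in the data and reproduces planes. Suppose a cell lies entirely in the region of $f_j$. Then its plane approximates $f_j$ within distance $O(w)$ of the cell, with expected squared supremum error
$$O\big(w^{2\beta}+1/(nw^2)\big)=O(w^{2\beta}).$$
Replacing the plane by zero as prescribed cannot increase the supremum error on a cell.

Suppose the locator is accurate. Every cell that meets $\{y\ge H\}$ then takes $\widehat f_1$ from a cell entirely above the edge and at most $3s$ rows away. Bound its error by the sum over these $O(1)$ possible cells, and treat $\widehat f_2$ in the same way. Since $nw^2\ge w^{-2\beta}$, the probability (13) is also $O(w^{2\beta})$.

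Outside the region between the graphs of $H$ and $\widehat H$, the expected error is therefore $O(w^{2\beta})$. Inside it, $|\widehat f-f|\le3B$. The choice of $w$ gives the lemma. ■

**Proof of Theorem 2** Theorem 1 with $M=N^2$ gives the first two terms of the lower bound, and also covers $N\le2$. For $N\ge4$, use constant surfaces and the two edges
$$\frac12+\frac1{2N}\pm c_0N^{-\alpha}\sum_k\varphi'(Nx-k).$$
They stay within one row of pixels and have the same mean in each column. They therefore give the same expected counts, while the images have squared distance $\gtrsim N^{-\alpha}$.

For the upper bound, put $V=\ell A^2/h=\ell^2\eta^2$. The choices in Section 4.3 give
$$A\lesssim h,\qquad V\ge1/n,\qquad \ell\le\eta\lesssim\ell^{(\alpha-1)/2},\qquad n\ell^2\ge\ell^{1-\alpha}.$$
In particular, the probability (13) at scale $\ell$ is $O(A)$. An accurate index takes fewer than $2s$ values. It thus suffices to prove $E\sup_I|\widehat H-H|\lesssim A$ for each fixed window $Q$ with an accurate index.

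*Approximation.* Choose a candidate $\theta_0=(L_0,u_0,v_0)$ with $|L_0-H|\lesssim A$ and with levels within $O(\eta)$ of $f_1$ and $f_2$ on $Q$. For small $\ell$ it exists and has $|u_0-v_0|\ge\Delta/2$.

The error in the levels contributes $O(\ell^2\eta^2)$ to $\|\bar f-\bar\theta_0\|^2$, where norms are taken in $L_2(Q)$. The region between $L_0$ and $H$ has area $O(\ell A)$ and occupies a fraction $O(A/h)$ of any pixel, so it contributes $O(\ell A^2/h)$. Thus
$$\|\bar f-\bar\theta_0\|^2\le C_3V.\tag{14}$$

*Identification.* For a candidate $\theta=(L,u,v)$, put $d=\|\bar\theta-\bar\theta_0\|$ and $r=\sup_I|L-L_0|$. The first and last rows of $Q$ give $|u-u_0|,|v-v_0|\le d/\ell$. Replacing the levels of $\theta$ by $u_0,v_0$ therefore changes $\bar\theta$ by $O(d)$. It follows that the pixel average of $I_{\{y\ge L\}}-I_{\{y\ge L_0\}}$ has norm $O(d)$.

In the pixel column centered at $x_k$, this function has integral $h(L_0-L)(x_k)$. It is supported on pixels of total area $O(h(h+r))$. Since there are at least two pixel columns and $L-L_0$ is linear, the Cauchy–Schwarz inequality gives
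$$d^2\gtrsim\sum_k\frac{h\,(L-L_0)(x_k)^2}{h+r}\gtrsim\frac{\ell r^2}{h+r}.$$
Suppose $d^2\le\kappa V$ with $\kappa\ge1$. Then $r\lesssim\sqrt\kappa A+\kappa A^2/h\lesssim\kappa A$, and both levels are within $\sqrt\kappa\,\eta$ of those of $\theta_0$. There are consequently $O(\kappa^3)$ such candidates.

*Noise.* If $\theta$ is selected, then $d^2\le2\langle Y-\bar\theta_0,\bar\theta-\bar\theta_0\rangle$. When $d^2\ge16C_3V$, this and (14) imply
$$\langle Y-\bar f,\bar\theta-\bar\theta_0\rangle\ge d^2/4.$$
The left side is a centered Poisson sum with coefficients bounded by $B/n$ and variance at most $Bd^2/n$. By (12), the event has probability at most $2e^{-cnd^2}\le2e^{-cd^2/V}$.

Summing over the shells $\kappa-1<d^2/V\le\kappa$ shows that the selected candidate has $Ed^2\lesssim V$. Since $r\lesssim(1+d^2/V)A$, it also has $Er\lesssim A$.

Finally,
$$A\lesssim n^{-\frac{\alpha}{\alpha+1}}+(nN)^{-\frac{\alpha}{2\alpha+1}}+N^{-\alpha}$$
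and $N^{-2\beta}\le N^{-\alpha}$. Lemma 1 completes the proof. ■

## C Proof of Folded Camera Theorem

Consider one column of dyadic width $h$, folded with a dyadic period $P\le1/h$. Let $g_i$ be the mean of $\chi f$ on row $i$, with $g_i=0$ outside the image. Then
$$EY_i=\Gamma_i\equiv\sum_{k\in\mathbb Z}g_{i+kP}.$$

**Lemma 3** *There are a power of two $P_*\ge20s$ and a constant $\epsilon_*>0$ with the following properties. Suppose that $P\ge P_*$ and $|Y_i-\Gamma_i|\le\epsilon_*$ for all $i$. Then every maximizer of $|Y_{i+s}-Y_i|$ is congruent modulo $P$ to an accurate index. For any accurate $\hat\imath$, the estimate (4) satisfies*
$$\Big|\widetilde H-\frac1h\int_IH\Big|\lesssim h^2+\frac{h^\beta}{P}+he,\qquad e=\max_{|i-i_0|\le3s}|Y_i-\Gamma_i|.$$

**Proof of Lemma 3** The difference $\Gamma_{i+s}-\Gamma_i$ is a sum of $O(1/(hP))$ nonzero terms $g_{i'+s}-g_{i'}$ with $i'\equiv i$. Each term is $O(h)$ unless $|i'-i_0|<s$. So the difference is $O(1/P)$ unless $i$ is congruent to an accurate index. For $i=i_0$ its absolute value is at least $\Delta-O(1/P)$. The first claim follows for large $P_*$ and small $\epsilon_*$.

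Now let $a-1\le i\le b$. Let $F_i$ be the fraction of row $i$ above the edge, and let $v$ be the value of $f_1-f_2$ at a point of the edge in this column. Then $g_i=\text{const}+vF_i+O(h)$.

For each $k\ne0$, the rows $i+kP$ lie on one side of the edge. Hence $g_{i+kP}$ is an affine function of $i$ up to $O(h^\beta)$. Summing over $k$ shows that $Y_i-vF_i$ is affine in $i$ up to $O(\delta)$, where
$$\delta=h+h^{\beta-1}/P+e\le2/P_*+\epsilon_*.$$

Since $F_{a-1}=F_a=0$, we obtain $Z_i=vF_i+O(\delta)$. Since $F_b=1$ and $|v|\ge\Delta$, we obtain $Z_i/Z_b=F_i+O(\delta)$ for large $P_*$ and small $\epsilon_*$. The identity
$$\frac1h\int_IH=h\Big(b-\sum_{i=a}^{b-1}F_i\Big)$$
gives the second claim. ■

**Proof of Theorem 3** By construction, $\ell^\alpha\asymp\rho+\sigma$. If $\ell>M^{-1/2}$, then $M^{-\alpha/2}<\ell^\alpha$, and Theorem 2 gives the result. Assume from now on that $\ell\le M^{-1/2}$.

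*Number of detectors.* For large $C_*$, the inequality $\ell^\alpha\ge C_*M^{-\nu}$ gives $P\ge P_*$. Also $hP\le M\ell^2\le1$, so $h_jP_j\le1$ at every level and $P_J=P_*$.

If $\alpha\le\beta$, then $h=\ell$. In all cases $h\ge\ell^{\alpha/\nu}/2$. The number of folded detectors is therefore
$$\sum_j\frac{P_j}{\ell_j}\le\frac{2P}{\ell}+\frac{P_*}{\ell}\Big(2+\log_2\frac\ell h\Big)\le\frac M4+C_4\ell^{-\alpha/\nu},$$
where $C_4$ does not depend on $C_*$. Since $\ell^{-\alpha/\nu}\le MC_*^{-1/\nu}$, this is at most $M/2$ for large $C_*$.

*Noise.* The choice of $\ell$ gives $nM\ell^{2\alpha+2}\ge1$ and $n^\beta M^{\beta+1}\ell^D\ge1$, and we have $P\asymp M\ell$. Use the first inequality when $h=\ell$, and the second when $h\asymp(P\ell^\alpha)^{1/\beta}$. In both cases,
$$nhP\ell^{2\alpha}\gtrsim1.$$
A detector of level $j$ has expected count at most $Bn\pi_jh_j/P_j$. Hence
$$\operatorname{Var}Y_i\le\frac{B}{n\pi_jh_j^3P_j}\le\frac{4B}{nh^3P}\equiv s_Y^2,\qquad s_Y\lesssim\frac{\ell^\alpha}{h}\lesssim\ell^{\alpha-\alpha/\nu}.$$
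The normalizing factor $1/(n\pi_jh_j^2)$ is at most $s_Y^2/B$. There are $O(h^{-2})=O(\ell^{-4})$ folded detectors, and $\nu>1$. By (12), all the $Y_i$ are within $\epsilon_*$ of their means, except with probability $O(\ell^\alpha)$. We work on this event.

*Unfolding.* At any level $j$, an accurate index is within $2s$ of $H(x)/h_j$ for every $x$ in its column. At level $J$, all accurate indices therefore lie in $\{0,\dots,P_*-1\}$, and Lemma 3 shows that the chosen index is accurate.

Each column of level $j-1$ lies in a column of level $j$. If the index $\hat\imath$ of the larger column is accurate, then every accurate index of the smaller column is within $6s$ of $2\hat\imath$. Since $P_{j-1}\ge20s$, the nearest representative is the accurate one supplied by Lemma 3. By induction, all indices at level $0$ are accurate.

*Error.* We have $Ee\lesssim s_Y$. By Lemma 3, each estimate (4) has expected error on this event of order at most
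$$h^2+h^\beta/P+hs_Y\lesssim\ell^\alpha.$$
The mean of $H$ over a column differs from its central value by $O(h^\alpha)$. On an interval of length $2\ell$, the function $H$ is within $O(\ell^\alpha)$ of a line. Including the exceptional event, we obtain
$$E\int_0^1\min(1,|\widehat H-H|)\lesssim\ell^\alpha.$$
Lemma 1, applied to the square array with exposure $n/2$, adds $O(n^{-\beta/(\beta+1)}+M^{-\beta})=O(\rho)$. This proves the upper bound. The remaining statements follow from Theorem 1 and (1). ■
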